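# Online Optimization of Switched LTI Systems Using Memory or a Timer: Optimal Rates for Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted accelerated controllers add two resources to the online gradient flow: a momentum state and a timer. This paper determines what each resource is worth when the cost is quadratic with condition number $\kappa$ and the plant is a stable, possibly switched, linear system with unknown transients. We show that the best exponential rate of a linear time-invariant controller with $n$ states per input has order
$$\frac{\kappa^{-n/(2n-1)}}{\min\{n,\log\kappa\}},$$
uniformly in $n$ and $\kappa$. Every additional state therefore improves the exponent, but no amount of memory gives the accelerated rate $\kappa^{-1/2}$. We then show that a timer alone does give this rate. A momentum-free hybrid controller with periodic gains and waiting times attains it without peaking, and no linear controller is faster by more than a constant factor. Without a plant in the loop, by contrast, two states are optimal and a timer brings no improvement.

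## 1 Introduction

We consider switched linear time-invariant (LTI) plants
$$\dot x=A_\sigma x+B_\sigma u+E_\sigma w,\qquad y=Cx+Dw, \tag{1}$$
where $w$ is an unknown constant disturbance and $\sigma$ is a piecewise constant signal with finitely many values. The modes share a steady-state map $y=Gu+G_ww$. The input must be driven to the solution $u^*$ of
$$\min_u\ \phi_u(u)+\phi_y(Gu+G_ww), \tag{2}$$
using the measured gradient
$$g=\nabla\phi_u(u)+G^{\mathsf T}\nabla\phi_y(y). \tag{3}$$

Bianchin, Poveda and Dall'Anese [1] analyze two controllers for this task. The first is the low-gain flow $\dot u=-\eta g$ of [2,3]. The plant limits its gain, so its rate has order $1/\kappa$, where $\kappa$ is the condition number of (2). The second is a restarted version of Nesterov's differential equation, which adds both a momentum state and a timer. We ask which of these additions can produce acceleration when time is measured in the time constant of the plant.

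Without a plant, the answer for quadratic costs is known. One momentum state gives the optimal rate, and neither more memory nor time-varying gains improve it [8,9]. A fixed gradient delay leaves this picture largely intact. It defeats the standard momentum methods, but a suitable two-state time-invariant recursion still attains the order $\kappa^{-1/2}$ [11], which is optimal [10].

With plant dynamics, the gain limitation can be removed under structural conditions [4] or by using a dynamic model [5]. For given LTI or switched dynamics, algorithms can be synthesized numerically [6,7]. Periodic control is also known to improve the gain margin of some known plants [12]. These results do not determine how the best rate depends on $\kappa$ and on the controller order when the transients are unknown.

We determine this dependence for quadratic costs.

| Controller | Order of the best guaranteed rate |
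|---|---|
| LTI, $n$ states per input | $\kappa^{-n/(2n-1)}/\min\{n,\log\kappa\}$ |
| LTI, any order | $\kappa^{-1/2}/\log\kappa$ |
| One state per input and a timer | $\kappa^{-1/2}$ |
| Any linear controller | $\kappa^{-1/2}$ |

The difference from the delay problem comes from the two terms of (3). If $H$ is the Hessian of (2), a delay perturbs the gradient by $H$ times the recent motion of the input. A plant affects only the second term of (3), and the perturbation can then be as large as $H^{1/2}$ times that motion. This is much larger in directions of small curvature.

Several ingredients come from earlier work.

- The conformal map in Section 4.2 is standard in gain-margin theory [13,9].
- The geometric spacing of the filter poles follows Newman's approximation of $|x|$ [14] and models of seismic attenuation [16]. The logarithmic loss is analogous to the dispersion that causality imposes in those models [15]. Methods with several momentum time scales appear, for other purposes, in [17,18].
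- The hybrid controller uses Chebyshev steps [19] in the ordering of Lebedev and Finogenov [20], reversed as in [21]. We interleave them with a sequence patterned on the silver stepsizes [22]. Sampled-data feedback optimization is studied in [23].

## 2 Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. For sets, it denotes cardinality or Lebesgue measure. The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute, as is $c>0$, whose value may change between occurrences.

### 2.1 Plants and Costs

Fix $\gamma\ge2$ and $\kappa\ge3$, and let $\mu=1/\kappa$. Let $u_0$ be the input before the controller is switched on, and let $\Phi(t,s)$ be the transition matrix of $\dot x=A_{\sigma(t)}x$.

**Assumption 1.** There are matrices $\Pi,\Pi_w$ such that $A_\sigma\Pi+B_\sigma=0$ and $A_\sigma\Pi_w+E_\sigma=0$ in every mode.

Thus $G=C\Pi$ and $G_w=C\Pi_w+D$.

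**Assumption 2.** For all $t\ge s\ge0$, $|C\Phi(t,s)\Pi|\le\gamma e^{-(t-s)}$. Moreover,
$$d_0:=\sup_{t\ge0}e^t\,\big|C\Phi(t,0)\big(x(0)-\Pi u_0-\Pi_ww\big)\big|<\infty .$$

**Assumption 3.** The costs are $\phi_u(u)=\frac12u^{\mathsf T}Ru$ and $\phi_y(y)=\frac12(y-y_{\rm ref})^{\mathsf T}Q(y-y_{\rm ref})$, where
$$R\succeq0,\qquad 0\preceq Q\preceq I,\qquad |G|\le1,\qquad \mu I\preceq H:=R+G^{\mathsf T}QG\preceq I .$$

**Remark 1.** Assumption 1 is the common-equilibrium condition of [1]. Assumption 2 fixes the unit of time. After rescaling time, it holds for some $\gamma$ if the modes are Hurwitz and the average dwell time is large enough [24]. It also holds under arbitrary switching if there is a common quadratic Lyapunov function. The upper bounds in Assumption 3 are normalizations. □

Let $e=u-u^*$, $e_0=u_0-u^*$ and $\tilde x=x-\Pi u-\Pi_ww$. Then
$$d\tilde x=A_\sigma\tilde x\,dt-\Pi\,du,\qquad g=He+G^{\mathsf T}QC\tilde x .$$
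Since $G^{\mathsf T}Q^2G\preceq H$, we have $|H^{-1/2}G^{\mathsf T}Q|\le1$. Hence, for inputs of locally bounded variation,
$$g=He+H^{1/2}\xi,\qquad |\xi(t)|\le d_0e^{-t}+\gamma\int_{[0,t]}e^{-(t-s)}\,|du(s)| . \tag{4}$$

### 2.2 Problem Statement

A *linear controller* has the form $u=u_0-\mathcal Kg$, where the scalar linear operator $\mathcal K$ acts on each component of $g$. We require it to be causal and locally bounded: for each $T$ there is $k_T$ such that
$$|(\mathcal Kf)(t)|\le k_T\sup_{s\le t}|f(s)|,\qquad t\le T. \tag{5}$$
The operator may depend on $\kappa$ and $\gamma$, but not otherwise on the plant or cost. Both controllers of [1] have this form when their gain is mode-independent and the initial momentum is zero.

The controller is *LTI of order $n$* if $\mathcal K$ has a real proper rational transfer function $K$ of degree at most $n$.

A controller *guarantees the rate* $\rho\in(0,\frac12]$ if there is a constant $c_0$ such that, under Assumptions 1–3, the loop always has a solution and every solution satisfies
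$$|e(t)|\le c_0e^{-\rho t}\,(|e_0|+d_0),\qquad t\ge0 . \tag{6}$$

**Problem 1.** Determine the supremum $\rho_n$ of the rates guaranteed by LTI controllers of order $n$. Compare it with the rates guaranteed by controllers that have a timer but no momentum, and by arbitrary linear controllers. □

## 3 Main Results

### 3.1 Feedback Control via Memory

For $1\le n\le\log\kappa$, define
$$q=\kappa^{1/(4n-2)},\qquad b_j=q^{-2j},\qquad \alpha=(32\gamma)^2,\qquad \rho=\frac1{4\alpha nq\sqrt\kappa}, \tag{7}$$
and
$$J(s)=\alpha nq^2s\Big(b_n+\sum_{j=1}^{n-1}\frac{b_js}{s+b_j}\Big),\qquad K(s)=\frac1{J(s+\rho)-J(\rho)} . \tag{8}$$
The function $K$ is strictly proper, has degree $n$, and contains an integrator. Mechanically, $J$ describes a point with viscous friction that drags $n-1$ equal masses through dampers of geometrically spaced strengths.

**Theorem 3.1.** *For all $n\ge1$, $\kappa\ge3$ and $\gamma\ge2$,*
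$$\frac1{\gamma^2}\,\frac{\kappa^{-n/(2n-1)}}{\min\{n,\log\kappa\}}\ \lesssim\ \rho_n\ \lesssim\ \frac{\kappa^{-n/(2n-1)}}{\min\{n,\log\kappa\}} . \tag{9}$$
*For $n\le\log\kappa$, the controller (8) guarantees the rate in (7). The upper bound remains valid if (6) is required only for plants with one mode, one input, two outputs and at most three states.*

The optimal exponents are $1,\frac23,\frac35,\frac47,\dots$ The best rate over all orders is of order $1/(\sqrt\kappa\log\kappa)$. Reaching it within a constant factor takes a number of states proportional to $\log\kappa$.

**Remark 2.** The upper bound uses no switching, while the controller (8) tolerates every switching signal allowed by Assumption 2. For this class of plants and costs, switching therefore does not change the order of the optimal rate. Since the test plants have one input, the obstruction also does not come from applying the same filter to each component of $g$. □

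### 3.2 Feedback Control via a Timer

We now remove the momentum and add a timer $\tau$ and a counter $i$, starting from $\tau=0$ and $i=1$:
$$\begin{aligned}&\dot u=0,\quad\dot\tau=1, &&\tau\in[0,\tau_i],\\ &u^+=u-\eta_ig,\quad \tau^+=0,\quad i^+=i+1, &&\tau=\tau_i .\end{aligned} \tag{10}$$
The gains $\eta_i$ and waiting times $\tau_i$ will have period $2N$, where $N$ is the smallest power of two with $N^2\ge3\kappa$.

A *block* is a set of integers $(l2^j,(l+1)2^j]\subseteq(0,N]$. Assign the angle $\pi/2$ to $(0,N]$. If a block has angle $\varphi$, assign $\pi-\varphi/2$ to its left half and $\varphi/2$ to its right half. Let $\vartheta_k$ be the angle of $\{k\}$, and let $v(k)$ be the exponent of $2$ in $k$. The gains are
$$\eta_{2k-1}=\frac1{1+\mu-\cos\vartheta_k},\qquad \eta_{2k}=\max\{1,3^{v(k)-1}\},\qquad 1\le k\le N. \tag{11}$$
For $1\le i\le2N$, put $v_i=v(\lceil i/2\rceil)$ and
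$$a_i=\max_{i\le j\le2N}\frac{2^{v_j}}{(j-i+1)^{13/12}},\qquad \tau_i=\log\big(c_\star\gamma\,a_{i-1}^2a_i^6\big), \tag{12}$$
where $a_i$ is extended periodically. Let $T=\tau_1+\dots+\tau_{2N}$.

**Theorem 3.2.** *There is an absolute constant $c_\star$ such that $T\lesssim\sqrt\kappa\log\gamma$ and, under Assumptions 1–3, the controller (10)–(12) gives*
$$|e(t)|\le1.05\cdot2^{-\lfloor t/T\rfloor}\,(|e_0|+d_0),\qquad t\ge0 . \tag{13}$$

Although some gains have order $\kappa$, the error of a plant started at rest never exceeds its initial value by more than five percent.

The unequal waiting times matter. Waiting after every step until the transient has shrunk by a power of $\kappa$ would give a period of order $\sqrt\kappa\log\kappa$, which only matches the best LTI controller. In (12), the average waiting time is bounded independently of $\kappa$.

The next result shows that the period is optimal in both parameters, even if memory and a timer are combined.

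**Theorem 3.3.** *Every rate guaranteed by a linear controller satisfies $\rho\le20/(\sqrt\kappa\log\gamma)$.*

For fixed $\gamma$, the controller (10) is thus optimal up to a constant, and it beats every LTI controller by a factor of order at least $\log\kappa$.

## 4 Proofs

### 4.1 Proof of Theorem 3.1: the Lower Bound

It suffices to prove that (8) guarantees the rate (7). For $n>\log\kappa$ we use the controller of order $\lfloor\log\kappa\rfloor$, for which $\log q\le1$.

**Step 1.** We first estimate $J$ on the imaginary axis. For $\omega>0$,
$$\operatorname{Re}J(i\omega)=-\alpha nq^2\omega^2\sum_{j<n}\frac{b_j^2}{b_j^2+\omega^2}\ge-\alpha(nq\omega)^2, \tag{14}$$
$$\frac{\operatorname{Im}J(i\omega)}{\omega}=\alpha nq^2\Big(b_n+\sum_{j<n}\frac{b_j\omega^2}{b_j^2+\omega^2}\Big)\ge\frac\alpha2\min\{nq\omega,1\}. \tag{15}$$
To check (15), note that the $j$th summand is at least $\omega/(2q)$ on $[b_j/q,qb_j]$, and that $b_n\ge\omega/q$ on $[0,qb_n]$. These intervals cover $[0,1/q]$, and the bracket is nondecreasing in $\omega$.

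Since $q^2b_n=q/\sqrt\kappa$, we also have
$$0<J(\rho)\le\frac{\alpha nq\rho}{\sqrt\kappa}+\alpha(nq\rho)^2\le\frac\mu2 .$$

**Step 2.** Let $Z=1/K$ and $\lambda\in[\mu,1]$. Put $\zeta=s+\rho$ and $\lambda'=\lambda-J(\rho)\ge\lambda/2$. Then $Z(s)+\lambda=J(\zeta)+\lambda'$.

This function has no zero in $\operatorname{Re}\zeta\ge0$. Indeed, it equals $\lambda'$ at $\zeta=0$, and elsewhere $J(\zeta)/\zeta+\lambda'/\zeta$ has positive real part. We claim that
$$\left|\frac{s\sqrt\lambda}{Z(s)+\lambda}\right|\le\frac8{\sqrt\alpha}=\frac1{4\gamma}\qquad\text{for } s=-\rho+i\omega . \tag{16}$$
By symmetry take $\omega\ge0$. Let $\omega_\lambda=\sqrt\lambda/(2\sqrt\alpha\,nq)$, and note that $\rho\le\omega_\lambda$.

- If $\omega\le\omega_\lambda$, then $|s|\le\sqrt{\lambda/\alpha}$, and (14) gives $|Z+\lambda|\ge\lambda/4$.
- If $\omega>\omega_\lambda$, then $|s|\le2\omega$, and (15) gives $|Z+\lambda|\ge\omega\sqrt{\alpha\lambda}/4$.

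Both cases give (16).

**Step 3.** By (4), the closed loop satisfies, in transfer-function notation,
$$\begin{aligned}\widehat{\dot u}&=-(ZI+H)^{-1}He_0-s(ZI+H)^{-1}H^{1/2}\hat\xi,\\ \hat e&=\frac Zs(ZI+H)^{-1}e_0-(ZI+H)^{-1}H^{1/2}\hat\xi .\end{aligned} \tag{17}$$
Diagonalize $H$ orthogonally. Since $Z(0)=0$, the functions $1/(Z+\lambda)$ and $Z/(s(Z+\lambda))$ are strictly proper with all poles in $\operatorname{Re}s<-\rho$. By compactness of $[\mu,1]$, their impulse responses are bounded by $k_1e^{-\rho't}$, with $k_1$ and $\rho'>\rho$ independent of $\lambda$.

Let $\|f\|_t^2=\int_0^te^{2\rho s}|f(s)|^2ds$. Equations (16), (17) and (4) give, for a constant $k_2$ depending only on $n,\kappa,\gamma$,
$$\|\dot u\|_t\le k_2|e_0|+\frac1{4\gamma}\|\xi\|_t,\qquad \|\xi\|_t\le d_0+2\gamma\|\dot u\|_t .$$
Hence $\|\xi\|_t\le2d_0+4\gamma k_2|e_0|$ for all $t$. The second line of (17) and the Cauchy–Schwarz inequality now give (6). ∎

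### 4.2 Proof of Theorem 3.1: the Upper Bound

Suppose that $K=p_1/p_0$ guarantees the rate $\rho$, where $p_0,p_1$ are coprime real polynomials of degree at most $n$. Set
$$M=\frac{\sqrt\mu}{\rho},\qquad \Lambda=\log\frac1\rho=\tfrac12\log\kappa+\log M .$$
We must prove
$$M\gtrsim\min\{n,\log\kappa\}\,\kappa^{1/(4n-2)} . \tag{18}$$

**Step 1.** We begin with a family of test problems. Let $a\ge2$, $|\beta_1|+|\beta_2|\le\frac12$ and $\lambda\in[\mu,1]$. Take a minimal realization of
$$P(s)=\frac a{s+a}\begin{pmatrix}1\\ s\Delta(s)\end{pmatrix},\qquad \Delta(s)=\frac{\beta_1}{s+1}+\frac{\beta_2}{s+2},$$
with $w=0$, $y_{\rm ref}=0$ and
$$R=\frac\lambda2,\qquad Q=\frac12\begin{pmatrix}\lambda&\sqrt\lambda\\ \sqrt\lambda&1\end{pmatrix}.$$
Here $G=(1,0)^{\mathsf T}$, $|Q|\le1$ and $H=\lambda$. The kernel $Ce^{At}\Pi$ has Laplace transform $(G-P(s))/s$. Its components are bounded by $e^{-at}$ and $\frac{a}{2(a-1)}e^{-t}$, so Assumptions 1–3 hold.

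Start the plant at equilibrium with $u_0=1$, and put $L_a=R+G^{\mathsf T}QP$. Taking Laplace transforms gives
$$(p_0+L_ap_1)(s\hat e-1)=-\lambda p_1 .$$
By (6), $\hat e$ is holomorphic in $\operatorname{Re}s>-\rho$. Coprimeness shows that $p_0+L_ap_1$ has no zero there, and evaluation at $s=0$ gives $p_0(0)=0$.

Let $a\to\infty$. The value of $p_0+L_ap_1$ at $0$ is nonzero and independent of $a$, so Hurwitz's theorem gives
$$p_0(s)+\Big(\lambda+\tfrac12\sqrt\lambda\,s\Delta(s)\Big)p_1(s)\ne0,\qquad\operatorname{Re}s>-\rho . \tag{19}$$

We will use two choices of $\Delta$.

- With $\beta_2=0$, the value $\Delta(1)$ can be any number in $[-\frac14,\frac14]$.
- For $0<\omega\le1$ and real $|\beta|\le\frac1{14}$, the choice $\beta_1=-\beta(1+\omega^2)$, $\beta_2=\beta(4+\omega^2)$ is admissible and gives $\Delta(i\omega)=\beta$.

**Step 2.** Next we construct a function with positive real part. Let $Z=p_0/p_1$ and
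$$Y=\frac{Z+\mu}{Z+1}=\frac{Y_0}{Y_1},\qquad Y_0=p_0+\mu p_1,\quad Y_1=p_0+p_1 .$$
By (19) with $\Delta=0$, the function $Y$ is holomorphic and omits $(-\infty,0]$ in $\operatorname{Re}s>-\rho$. Its principal square root $F$ has positive real part there, and $F(0)=\sqrt\mu$. Harnack's inequality gives $F(\rho)\le2\sqrt\mu$.

We also have
$$Y(1)\ge2^{-9}. \tag{20}$$
This is clear if $p_1(1)=0$. Otherwise (19) gives $|Z(1)+\lambda|>\sqrt\lambda/8$ for every $\lambda\in[\mu,1]$. Taking $\lambda=\max\{\mu,2^{-8}\}$ yields $|Z(1)+\mu|\ge2^{-8}$, which implies (20).

A positive harmonic function in a half-plane dominates the Poisson integral of its boundary values. Apply this in $\operatorname{Re}s>0$ to $\operatorname{Re}F$ at $s=\rho$, and to $\operatorname{Re}(1/F)$ at $s=1$. We obtain
$$\int_\rho^1\frac{\operatorname{Re}F(i\omega)}{\omega^2}\,d\omega\le2\pi M,\qquad \int_0^1\operatorname{Re}\frac1{F(i\omega)}\,d\omega\le\frac\pi{F(1)}\lesssim1 . \tag{21}$$
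Define
$$f(\omega)=\frac{|\operatorname{Im}Y(i\omega)|}{2\omega|Y(i\omega)|^{1/2}} .$$
Since $\operatorname{Im}Y=2\operatorname{Re}F\operatorname{Im}F$, we have $f\le\operatorname{Re}F/\omega$. Therefore
$$\int_\rho^1f(\omega)\,\frac{d\omega}\omega\le2\pi M. \tag{22}$$

**Step 3.** We now prove a bound that does not depend on $n$. Call $\omega\in(0,1]$ *resonant* if $|\arg Y(i\omega)|\ge3\pi/4$. We claim that
$$f(\omega)\ge\tfrac1{70}\quad\text{at every resonant frequency.} \tag{23}$$

At such a frequency, $z=-Z(i\omega)$ is finite. The triangle with vertices $\mu,z,1$ has angle at least $3\pi/4$ at $z$, so its other angles are at most $\pi/4$. With $\lambda=\operatorname{Re}z$, it follows that
$$\lambda\in(\mu,1),\qquad|z-\mu|\le\sqrt2\,\lambda,\qquad|z-1|\le1-\mu .$$
By (19) with $\Delta(i\omega)=\beta$, we have $|\operatorname{Im}z|>\omega\sqrt\lambda/28$. Hence
$$f(\omega)=\frac{(1-\mu)|\operatorname{Im}z|}{2\omega\,|z-1|^{3/2}\,|z-\mu|^{1/2}}\ge\frac1{56\cdot2^{1/4}},$$
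which proves (23).

Give $[\rho,1]$ the measure $d\omega/\omega$, whose total mass is $\Lambda$. By (22) and (23), the resonant frequencies have measure $O(M)$. At all other frequencies,
$$\operatorname{Re}F\cdot\operatorname{Re}(1/F)=\cos^2(\arg F)\ge\cos^2(3\pi/8).$$
By Cauchy–Schwarz and (21), these have measure $O(\sqrt M)$. Thus $\Lambda\lesssim M+\sqrt M$. Since $\Lambda\ge\log2$, we get first $M\gtrsim1$ and then
$$M\gtrsim\log\kappa. \tag{24}$$

**Step 4.** We next use the degree to locate resonant frequencies. Write $x=\log\omega\in X:=[-\Lambda,0]$, and let
$$U(\omega)=\operatorname{Im}\big(Y_0(i\omega)Y_1(-i\omega)\big).$$
This is an odd real polynomial of degree less than $2n$. It is not identically zero. Otherwise $Y(s)=Y(-s)$, and since all zeros and poles of $Y$ lie in $\operatorname{Re}s\le-\rho$, we would have $Y\equiv\mu$ and $p_0\equiv0$.

Let $x_j$ run over the logarithms of the moduli of the nonzero roots of $Y_0$, $Y_1$ and $U$, with multiplicity. There are at most $4n$ of them. Put
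$$\psi(x)=-\log(1-e^{-|x|}),\qquad\Psi(x)=\sum_j\psi(x-x_j).$$
Since $\psi$ is integrable, $\int_{\mathbb R}\Psi=O(n)$.

We use the inequality $|\log(1+\zeta)|\le-\log(1-|\zeta|)$ for $|\zeta|<1$. It shows that replacing a factor $i\omega+b$ by its term of larger modulus changes its logarithm by at most $\psi(x-\log|b|)$.

Let $\nu(x)$ be the number of zeros of $Y$ of modulus less than $e^x$, minus the number of such poles. Follow the argument of each factor $1+i\omega/b$ of $Y/\mu$ continuously from $\omega=0$. Up to the error just described, it is $0$ for $\omega<|b|$ and $\pi/2-\arg b$ for $\omega>|b|$. The terms $\arg b$ cancel in conjugate pairs, so
$$\big|\arg Y(ie^x)-\tfrac\pi2\nu(x)\big|\le\Psi(x). \tag{25}$$
As $|\arg Y|<\pi$, this implies $(\nu-2)_+\le\Psi$.

For $\operatorname{Re}b>0$,
$$\max\{1,1/|b|\}\le|1+1/b|\le2\max\{1,1/|b|\}.$$
All zeros and poles of $Y$ have modulus at least $\rho$. Hence (20) gives
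$$\int_X\nu\,dx\ge\log\frac{Y(1)}\mu-n\log2\ge\log\kappa-O(n).$$
Since $\nu$ is integer-valued,
$$|\{x\in X:\nu\ne2\}|\le\int_X\big[(2-\nu)+2(\nu-2)_+\big]dx\le2\log M+O(n).$$
Let $\mathcal E=\{x\in X:\nu(x)=2,\ \Psi(x)\le\frac12\}$. Markov's inequality now yields
$$|\mathcal E|\ge\Lambda-2\log M-O(n). \tag{26}$$
By (25), $e^x$ is resonant for every $x\in\mathcal E$.

**Step 5.** Finally, we bound $|\mathcal E|$ from above. List the zeros and poles of $Y$ by increasing modulus, breaking ties arbitrarily. They define a walk from $0$ with steps $\pm1$ and at most $n$ upward steps. Its $l$th visit to $2$ requires at least $l+1$ upward steps. Up to finitely many points, $\{\nu=2\}$ is therefore a union of at most $n-1$ intervals, none of which contains the log-modulus of a zero or pole of $Y$.

In the expression
$$f(\omega)=\frac{|U(\omega)|}{2\omega\,|Y_0(i\omega)|^{1/2}\,|Y_1(i\omega)|^{3/2}},$$
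replace each linear factor by its term of larger modulus, and take the logarithm. The result is a continuous piecewise linear function $S(x)$ with $|\log f(e^x)-S(x)|\le\frac32\Psi(x)$.

Consider one of the intervals where $\nu=2$. Suppose that $l$ poles and $l+2$ zeros lie below it. On this interval,
$$S'(x)=\#\{\text{roots of }U\text{ of modulus}<e^x\}-2l-2 .$$
Because $U$ is odd, this slope is an odd integer. It is also nondecreasing. So $S$ has at most two monotone pieces on the interval, and $|S'|\ge1$ on both.

On $\mathcal E$ we have $f(e^x)\ge e^{S(x)-1}$ and, by (23), $S\ge-6$. It follows that
$$|\{x\in\mathcal E:S(x)+6\le t\}|\le(2n-2)t,\qquad t\ge0 .$$
For $n\ge2$, integrate this distribution bound and use (22):
$$2\pi M\ge\int_{\mathcal E}f(e^x)\,dx\ge e^{-7}(2n-2)\big(e^{|\mathcal E|/(2n-2)}-1\big).$$
Thus
$$|\mathcal E|\le(2n-2)\log(1+M/n)+O(n).$$
This also holds for $n=1$, when $|\mathcal E|=0$.

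Combine this with (26), the identity $\Lambda=\frac12\log\kappa+\log M$, and the inequality $\log M\le\log(1+M/n)+\log n$. We get
$$\tfrac12\log\kappa\le(2n-1)\log(1+M/n)+O(n),$$
that is, $1+M/n\gtrsim\kappa^{1/(4n-2)}$. If $\kappa^{1/(4n-2)}$ exceeds a suitable absolute constant, this gives (18). Otherwise (18) follows from (24). ∎

**Remark 3.** The same bound holds for square plants with $G=I_2$. Keep $Q$, and take
$$P=\frac a{s+a}\begin{pmatrix}1&0\\ s\Delta&1\end{pmatrix},\qquad R=\operatorname{diag}(\lambda,1)-Q\succeq0 .$$
The argument of Step 1, applied to every $e_0$, shows that $\det(p_0I+p_1L_a)$ has no zero in $\operatorname{Re}s>-\rho$. The limit of $L_a$ is triangular with first diagonal entry $\lambda+\frac12\sqrt\lambda\,s\Delta$, so (19) follows again. □

### 4.3 Proof of Theorem 3.2

In this proof, intervals of indices are sets of integers, $\lambda\in[\mu,1]$, and $r=\log_23$. For an interval $I\subseteq(0,2N]$, let
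$$p_I(\lambda)=\prod_{i\in I}(1-\eta_i\lambda).$$

**Step 1.** We first bound products of odd-numbered factors. This is a pointwise version of the partial-product estimates in [20,21].

Define $\theta\in[0,\pi/2]$ by $\cos\theta=1+\mu-\lambda$. On this range $1-\cos\theta\ge4\theta^2/\pi^2$, so $\theta^2\le\pi^2\lambda/4$. Also,
$$|1-\eta_{2k-1}\lambda|\le\frac{|\cos\theta-\cos\vartheta_k|}{1-\cos\vartheta_k}.$$
For a block $B$ with angle $\varphi$, induction with the double-angle formula gives
$$P_B:=\prod_{k\in B}\frac{\cos\theta-\cos\vartheta_k}{1-\cos\vartheta_k}=1-\frac{\sin^2(|B|\theta/2)}{\sin^2(\varphi/2)} . \tag{27}$$
Call a block *good* if it is $(0,N]$ or the left half of a block. Good blocks have $\varphi\ge\pi/2$, so $|P_B|\le1$. Every initial interval $(0,k]$ is a disjoint union of good blocks.

Now take a nonempty interval $I\subseteq(0,N]$. Let $k^*$ be its unique element maximizing $v(k)$, and put $v=v(k^*)$. We claim that
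$$\prod_{k\in I}|1-\eta_{2k-1}\lambda|\le\max\{1,4^v\lambda\}. \tag{28}$$
The part of $I$ after $k^*$ is a disjoint union of good blocks. The remaining part is a final segment of the good block $(k^*-2^v,k^*]$. If it is that entire block, (28) is immediate.

Otherwise, decompose it from right to left into blocks $B_1,\dots,B_l$ of strictly decreasing sizes. Each is a right half, so its angle satisfies $\varphi_j<\pi/2$. Put $t_j=\varphi_j/|B_j|$.

The ratio of angle to size is unchanged on passing to a right half. Moreover, $B_{j+1}$ is obtained from the left sibling of $B_j$ by repeatedly taking right halves. Therefore
$$t_1\ge\pi2^{-v-1},\qquad t_{j+1}=\frac{\pi-\varphi_j}{|B_j|}\ge t_j ,$$
where the second formula also defines $t_{l+1}$.

We use two elementary inequalities:

- $|\sin by|\le b\sin y$ for $b\ge1$ and $0\le y\le\pi/2$;
- $\cot y\le(\pi/2-y)/y$ for $0<y\le\pi/4$.

By (27), they give $|P_{B_j}|\le\max\{1,\theta^2/t_j^2\}$ and $|P_{B_j}|\le t_{j+1}^2/t_j^2$. Hence, for $\theta>0$,
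$$|P_{B_j}|\le\left(\frac{\min\{\theta,t_{j+1}\}}{\min\{\theta,t_j\}}\right)^2 .$$
The product telescopes to at most $\max\{1,\theta^2/t_1^2\}$. This proves (28), the case $\theta=0$ being trivial.

By (27), the product of all $N$ odd-numbered factors is $T_N(\cos\theta)/T_N(1+\mu)$, where $T_N$ is the Chebyshev polynomial. Its modulus is at most $1/(1+N^2\mu)\le\frac14$. Finally, $\vartheta_k\ge\pi2^{-v(k)-1}$ and (11) give, for all $i$,
$$\eta_i\le4^{v_i}\le a_i^2 . \tag{29}$$

**Step 2.** We next show that the even-numbered factors provide damping. Let
$$q_j=\prod_{k=1}^{2^j-1}(1-\eta_{2k}\lambda),\qquad w_j=\prod_{k=1}^{2^j}(1-\eta_{2k}\lambda),\qquad x_j=3^{j-1}\lambda ,$$
using the formula in (11) for every $k\ge1$. Then $w_0=q_1=1-\lambda$. For $j\ge1$,
$$w_j=(1-x_j)q_j,\qquad q_{j+1}=(1-x_j)q_j^2 ,$$
and the gains occurring in $q_j$ sum to $3^{j-1}$.

Let $j_0$ be the first index with $x_{j_0}>1$. Then $2^{j_0}\le4\lambda^{-1/r}$. For $1\le j\le j_0$, all factors of $q_j$ lie in $[0,1]$. Thus $0\le q_j\le e^{-x_j}$ and $|w_j|\le1$.

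For $j\ge j_0$, the quantity $\chi_j=3x_j|q_j|$ satisfies
$$|w_j|\le\chi_j,\qquad\chi_{j+1}=9x_j(x_j-1)q_j^2\le\chi_j^2 .$$
Since $xe^{-x}\le e^{-1}$ and $(x-1)e^{-x}\le e^{-2}$, we have $\chi_{j_0+1}\le9e^{-3}<\frac12$. Consequently, for all $j\ge0$,
$$|w_j|\le\min\big\{1,\ 2^{\,1-2^j\lambda^{1/r}/8}\big\}.$$
The product of the first $l$ even-numbered factors is the product of $w_j$ over the nonzero binary digits $j$ of $l$. Its modulus is therefore at most $\min\{1,2e^{-cl\lambda^{1/r}}\}$.

For an interval with $k^*$ and $v$ as in Step 1, we have $v(k^*\pm l)=v(l)$ at all its other points. The preceding bound thus applies on each side of $k^*$, while the factor at $k^*$ has modulus at most $1+3^v\lambda$.

Combining this with Step 1 gives
$$|p_{(0,i]}(\lambda)|\le1,\qquad|p_{(0,i]}(\lambda)|\lesssim e^{-ci\lambda^{1/r}},\qquad|p_{(0,2N]}(\lambda)|\le\tfrac14 . \tag{30}$$
For every nonempty interval $I\subseteq(0,2N]$, with $v=\max_{i\in I}v_i$, it also gives
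$$|p_I(\lambda)|\lesssim(1+4^v\lambda)(1+3^v\lambda)\,e^{-c|I|\lambda^{1/r}} . \tag{31}$$

**Step 3.** We now remove the dependence on $\lambda$. Let $1\le j<i\le2N+1$, $l=i-j$ and $y=l^r\lambda$. On the interval $(j,i)$, definition (12) gives $2^v\le a_jl^{13/12}$. By (31),
$$|p_{(j,i)}(\lambda)|\lesssim a_j^4\,l^{7/3-r}(1+y)^2e^{-cy^{1/r}} .$$
This also holds when the interval is empty.

Since $r>1.58$, we have $\frac73-\frac32r<0$ and $\frac73-\frac52r<-\frac32$. Together with (30), this gives an absolute constant $c_1\ge1$ such that
$$\lambda^{1/2}|p_{(j,i)}|\le c_1a_j^4,\qquad \lambda^{3/2}|p_{(j,i)}|\le\frac{c_1a_j^4}{(i-j)^{3/2}},\qquad \lambda|p_{(0,i)}|\le\frac{c_1}{i^{3/2}} . \tag{32}$$
Set $\varepsilon=1/(160c_1^2)$ and $c_\star=2/\varepsilon$.

**Step 4.** We can now close the loop. Let $e_i$, $\xi_i$ and $g_i$ be the values just before the $i$th jump. Let $d_i$ be the right-hand side of the inequality in (4) at that moment. Then $e_1=e_0$, $|\xi_i|\le d_i$, and
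$$e_{i+1}=(I-\eta_iH)e_i-\eta_iH^{1/2}\xi_i,\qquad d_{i+1}=e^{-\tau_{i+1}}\big(d_i+\gamma\eta_i|g_i|\big).$$
Put $z_i=a_i^6d_i$. From (12), (29) and $|g_i|\le|He_i|+d_i$, we obtain
$$z_1\le\varepsilon d_0,\qquad z_{i+1}\le\varepsilon\,(z_i+|He_i|). \tag{33}$$
Unroll the recursion for $e_i$ and apply (29) and (32). For $i\le2N+1$,
$$|He_i|\le\frac{c_1|e_1|}{i^{3/2}}+c_1\sum_{j<i}\frac{z_j}{(i-j)^{3/2}},\qquad |e_i|\le|p_{(0,i)}(H)e_1|+c_1\sum_{j<i}z_j . \tag{34}$$

Let $\Sigma=z_2+\dots+z_{2N+1}$ and $V_i=|e_i|+4c_1z_i$. Sum (33), using (34) and $\sum_{l\ge1}l^{-3/2}<3$:
$$\Sigma\le4c_1\varepsilon\,(|e_1|+z_1+\Sigma),\qquad\text{hence}\qquad\Sigma\le8c_1\varepsilon V_1 .$$
By (30) and (34),
$$|e_i|\le V_1+c_1\Sigma\le1.05\,V_1,\qquad V_{2N+1}\le\tfrac14V_1+5c_1\Sigma\le\tfrac12V_1 .$$
The same argument applies to each later period. Since $V_1\le|e_0|+d_0$, this proves (13).

**Step 5.** It remains to bound the period. At most $2N\cdot2^{-v}$ indices satisfy $v_j=v$. For $b\ge1$, definition (12) therefore gives
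$$|\{i\le2N:a_i>b\}|\le\sum_{j=1}^{2N}\big(2^{v_j}/b\big)^{12/13}\lesssim Nb^{-12/13}.$$
Integrating against $db/b$ yields $\sum_{i=1}^{2N}\log a_i\lesssim N$. Thus
$$T=2N\log(c_\star\gamma)+8\sum_{i=1}^{2N}\log a_i\lesssim\sqrt\kappa\log\gamma .\qquad∎$$

### 4.4 Proof of Theorem 3.3

We approximate a delay by a finite-dimensional plant and apply the classical polynomial argument, used for delays in [10].

Let $\delta=\frac12\log\gamma$ and $P(s)=(1+\delta s/k)^{-k}$. Let $X_j$ be a Gamma random variable with shape $jk$ and scale $\delta/k$. The kernel in Assumption 2 is
$$\Pr(X_1>t)\le(1-\delta/k)^{-k}e^{-t},$$
so the plant is admissible for all large $k$.

Take $R=0$ and $Q=\lambda\in[\mu,1]$, and start at rest with $e_0=1$. Let $\mathcal P$ be the convolution operator of the plant. Then $h=u-u_0$ satisfies $h=-\lambda\mathcal K1-\lambda\mathcal K\mathcal Ph$.

Fix $t>0$ and put $j=\lceil2t/\delta\rceil$. Iterating gives
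$$e=1+\sum_{l=0}^{j-1}(-\lambda)^{l+1}(\mathcal K\mathcal P)^l\mathcal K1+(-\lambda\mathcal K\mathcal P)^jh .$$
By (6), $|h|\le1+c_0$. The operator $\mathcal P$ has a nonnegative kernel and preserves nonnegative nondecreasing functions. By (5) and Chernoff's bound, the last term at time $t$ has modulus at most
$$(1+c_0)k_t^j\Pr(X_j\le t)\le(1+c_0)k_t^j\,e^{kt/\delta}2^{-jk}.$$
This tends to zero as $k\to\infty$, uniformly in $\lambda$.

The remaining terms form a polynomial in $\lambda$ of degree at most $j$ with value $1$ at $0$. By Chebyshev's extremal theorem, its maximum modulus on $[\mu,1]$ is at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^j$. Comparing with (6) and letting $t\to\infty$ gives
$$\rho\le\frac2\delta\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac{8}{(\sqrt\kappa-1)\log\gamma}\le\frac{20}{\sqrt\kappa\log\gamma}.\qquad∎$$

## 5 Numerical Examples

The following values are evaluations of the design formulas, not simulations.

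For $n=1$, the controller (8) is the gradient flow $\dot u=-g/\alpha$. For $n=2$,
$$J(s)=2\alpha s\Big(\kappa^{-1/3}+\frac{s}{s+\kappa^{-1/3}}\Big).$$
This controller behaves like a momentum method at frequencies between $\kappa^{-2/3}$ and $\kappa^{-1/3}$, and like a gradient flow outside that band. For $\kappa=10^6$, the guaranteed time constants in (7) are:

| $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $1/(4\alpha\rho)$ | $10^6$ | $2.0\cdot10^4$ | $1.2\cdot10^4$ | $1.1\cdot10^4$ |

For the hybrid controller with $\kappa=16$, we have $N=8$ and the following schedule:

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $16\vartheta_k/\pi$ | 11 | 5 | 13 | 3 | 9 | 7 | 15 | 1 |
| $\eta_{2k-1}$ | 0.62 | 1.97 | 0.53 | 4.33 | 0.80 | 1.15 | 0.49 | 12.24 |
| $\eta_{2k}$ | 1 | 1 | 1 | 3 | 1 | 1 | 1 | 9 |

The constants in the proofs have not been optimized. The theorems establish the advantage of the hybrid controller for large $\kappa$, but they do not locate the crossover.

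## 6 Conclusions

We separated the two resources used by restarted accelerated controllers and found the optimal rate for each, for quadratic costs and stable switched plants with unknown transients. With $n$ states and no timer, the optimal exponent is $n/(2n-1)$, and a logarithmic loss remains at every order. With a timer and no momentum, the fully accelerated rate is attainable and is optimal among linear controllers.

The results assume constant disturbances, exact measurements, and access to the problem only through the gradient signal (3). The long steps of the hybrid controller can amplify measurement noise, so the comparison under noise or drifting disturbances remains open.
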